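# Unsupported cones of linearly independent lines in a strictly convex reflexive Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimality conditions based on weak subdifferentials require the cone generated by the feasible set to have a nontrivial σ-supporting cone. We ask how thin a closed cone that fails this requirement can be when the norm is strictly convex. Every separable reflexive space containing an unconditional basic sequence, in particular $\ell_2$, has strictly convex norms arbitrarily close to the given one for which such a cone consists of linearly independent lines. For these norms, the denting points of the unit ball are linearly independent up to sign. In the other direction, in every infinite dimensional separable reflexive strictly convex space, such a cone contains a topological copy of $\ell_2$ and maps onto every finite dimensional quotient. We also obtain a concave Lipschitz function whose directional derivative equals the supremum of its weak subgradients on at most $n$ lines in each $n$-dimensional subspace.

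**Key words:** Supporting cone, weak subdifferential, denting point, strictly convex norm

## 1. Introduction

The weak subdifferential of Azimov and Gasimov [2] replaces supporting hyperplanes by conic surfaces. Kasimbeyli and Mammadov [13] combined it with the cone separation theorem of [12] to obtain optimality conditions in Euclidean space. For recent separation theorems of this kind, see [8].

Hassani, Mammadov and Jamshidi [11] considered reflexive spaces. Their optimality conditions assume that some norm-one functional has supremum less than $1$ on the unit vectors of the closed cone $\mathbf K$ generated by the feasible set. We call $\mathbf K$ *unsupported* if there is no such functional. In a finite dimensional strictly convex space, only the whole space is unsupported, so the assumption just says that the feasible set has a conic gap. Without strict convexity, an unsupported cone can be as thin as the union of the coordinate axes of $\ell_1^n$.

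We show that in infinite dimensions a strictly convex norm can behave like the norm of $\ell_1^n$ in this respect. If a separable reflexive space contains an unconditional basic sequence, then after an arbitrarily small strictly convex renorming it has an unsupported closed cone made of linearly independent lines (Theorem 4.1). We complement this with lower bounds for all infinite dimensional separable reflexive strictly convex spaces (Theorem 3.2 and Corollary 3.3). They show that the example has the least possible number of lines in finite dimensional sections, and that no example can be countable, totally disconnected or of finite topological dimension.

These results concern the size of the set of denting points of a unit ball. Questions of this type go back to Lindenstrauss and Phelps [16]. The closest earlier results that we know are of two kinds. Godun, Lin and Troyanski [9] renormed every separable space so that the ball has at most countably many strongly extreme points, and hence at most countably many denting points. By Theorem 3.2, such a norm on an infinite dimensional reflexive space is never strictly convex. De Bernardi, Preti and Somaglia [5] and Draga and Kania [7] approximated given norms by smooth strictly convex norms that are not midpoint locally uniformly rotund, so that some unit vector is not denting. For our norms, all but finitely many unit vectors in each finite dimensional subspace are not denting. We make no claim about smoothness.

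The topological part of Theorem 3.2 is classical for Kadec norms, where it describes the whole sphere (see [3]). Here the norm is arbitrary. Connectedness properties of the larger set of support points were studied in [17].

Section 2 collects definitions and known facts. The lower bounds are proved in Section 3 and the example is constructed in Section 4. Section 5 gives two consequences for [11]. The supporting assumption in its Theorems 4.4 and 4.5 cannot be replaced by a conic gap, even an open dense one. The formula for the directional derivative in its Theorem 3.2 can fail outside a linearly independent family of lines when lower semicontinuity refers to the norm topology.

## 2. Notations

In what follows, $\mathbf X$ is a real, infinite dimensional, separable, reflexive Banach space. Its closed unit ball, unit sphere and dual unit sphere are $\mathbf B$, $\mathbf U$ and $\mathbf U^*$. Weak convergence is written $\rightharpoonup$. Cones need not be convex, $\operatorname{cone}A=\{\lambda x:\lambda\ge0,\ x\in A\}$, and a line is a one-dimensional subspace.

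Fix an injective compact linear operator $T:\mathbf X\to\ell_2$, for instance $Tx=(2^{-k}\langle x_k^*,x\rangle)_k$ with $(x_k^*)$ dense in $\mathbf U^*$. The metric $d(x,y)=\|Tx-Ty\|_2$ induces the weak topology on bounded sets. We write $\mathbf B_w$ for the compact metric space $(\mathbf B,d)$.

For $\bar x\in\Omega\subset\mathbf X$ and $\mathbf K=\operatorname{cl}\operatorname{cone}(\Omega-\bar x)$, the supporting function used in [11] is
$$\sigma_\Omega(x^*;\bar x)=\sup_{y\in\mathbf K\cap\mathbf U}\langle x^*,y\rangle .$$
The σ-supporting cone is generated by those $x^*\in\mathbf U^*$ for which $\sigma_\Omega(x^*;\bar x)<1$. The set $\Omega$ has a *conic gap* at $\bar x$ if $\mathbf K\ne\mathbf X$.

**Definition 2.1** *A closed cone $\mathbf K$ is unsupported if $\sigma_{\mathbf K}(x^*;0)=1$ for all $x^*\in\mathbf U^*$. A symmetric set $D$ is linearly independent up to sign if any $u_1,\dots,u_m\in D$ with $u_i\neq\pm u_j$ for $i\ne j$ are linearly independent.*

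A point $x$ of a bounded set $C$ is a *point of continuity* of $C$ if $x_k\in C$ and $x_k\rightharpoonup x$ imply $x_k\to x$ in norm. Let $\mathbf P$ be the set of points of continuity of $\mathbf B$. A *denting point* of $\mathbf B$ is a point that lies in open slices of $\mathbf B$ of arbitrarily small diameter. By [15], the denting points are exactly the extreme points that belong to $\mathbf P$. Thus, for a strictly convex norm, $\mathbf P$ is the set of denting points.

For an equivalent norm $p$, let $\mathcal K(p)$ be the symmetric cone of all $x$ such that $x_k\rightharpoonup x$ and $p(x_k)\to p(x)$ imply $x_k\to x$. Then
$$\mathbf P=\mathcal K(\|\cdot\|)\cap\mathbf U.\tag{2.1}$$
Indeed, $\mathbf X$ contains a normalized weakly null sequence, so $\mathbf P\subset\mathbf U$. Normalizing sequences gives $\mathbf P\subset\mathcal K(\|\cdot\|)$. For the reverse inclusion, note that $x_k\in\mathbf B$ and $x_k\rightharpoonup x\in\mathbf U$ imply $\|x_k\|\to1$.

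We need three known results. The first is Mazur's lemma from the selection of basic sequences.

**Proposition 2.2** *Let $E\subset\mathbf X$ be a finite dimensional subspace, let $v_k\rightharpoonup0$ with $\inf_k\|v_k\|>0$, and let $c>1$. For all large $k$, we have $\|a\|\le c\|a+sv_k\|$ for every $a\in E$ and $s\in\mathbb R$.*

**Proposition 2.3** [6, Chapter II] *Every equivalent norm on $\mathbf X$ can be approximated, uniformly on bounded sets, by locally uniformly rotund (LUR) norms. An LUR norm $|\cdot|$ is strictly convex. Moreover, if $|u|=|u^*|_*=\langle u^*,u\rangle=1$, then $|x_k|\le1$ and $\langle u^*,x_k\rangle\to1$ imply $x_k\to u$.*

Let $I=[-1,1]$, and let $Q=I^{\mathbb N}$ be the Hilbert cube. A closed subset $F$ of a compact metric space $M$ is a *Z-set* if every continuous map $Q\to M$ is a uniform limit of continuous maps into $M\setminus F$.

**Proposition 2.4** *(i)* (Keller [14]) *Every infinite dimensional compact convex subset of $\ell_2$ is homeomorphic to $Q$.*

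*(ii)* (Curtis [4]) *Let $A$ be a countable union of Z-sets in $Q$. Suppose that there is a homotopy $H:Q\times[0,1]\to Q$ with $H_0=\mathrm{id}$ and $H_t(Q)\subset A$ for all $t>0$. Then $Q\setminus A$ is homeomorphic to $\ell_2$.*

## 3. Unsupported cones and points of continuity

The weak density of $\mathbf P$ in $\mathbf B$ is a classical consequence of Baire's theorem (see [18]). We begin with a version for continuous families of points.

**Lemma 3.1** *For every $n\ge1$, the maps with values in $\mathbf P$ are dense in $C(I^n,\mathbf B_w)$ for the uniform metric.*

**Proof:** For $\varepsilon>0$, let $L_\varepsilon$ be the set of points of $\mathbf B$ all of whose neighborhoods in $\mathbf B_w$ have norm diameter at least $\varepsilon$. This set is weakly closed, and
$$\mathbf B\setminus\mathbf P=\bigcup_{k\ge1}L_{1/k}.\tag{3.1}$$
For each $x\in L_\varepsilon$ there is a weakly null sequence $(v_k)$ with $x+v_k\in\mathbf B$ and $\|v_k\|\ge\varepsilon/3$.

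By separability, $L_\varepsilon$ is a countable union of weakly closed sets $F\subset L_\varepsilon$ whose norm diameter satisfies
$$\operatorname{diam}F<\frac{\varepsilon}{24(n+1)}.\tag{3.2}$$
The maps that miss such an $F$ form an open subset of the complete space $C(I^n,\mathbf B_w)$. By Baire's theorem, it suffices to show that this open subset is dense.

Let $\varphi\in C(I^n,\mathbf B_w)$. After piecewise affine interpolation and multiplication by a number close to $1$, we may assume that $\varphi$ is norm continuous and
$$\varphi(I^n)\subset E\cap(1-\tau)\mathbf B,$$
where $0<\tau<1$ and $E$ is a finite dimensional subspace. We may also assume that $A=\varphi^{-1}(F)$ is nonempty.

Take a finite open cover of $I^n$ such that every point lies in at most $n+1$ members, and such that $\|\varphi(t)-\varphi(t')\|\le\tau$ whenever $t,t'$ lie in the same member. Take a partition of unity whose closed supports lie in the members of this cover. Let $O_1,\dots,O_m$ be the members that meet $A$, let $\lambda_1,\dots,\lambda_m$ be the corresponding functions, and choose $t_i\in O_i\cap A$. Then $\sum_{i\le m}\lambda_i\le1$ everywhere, with equality on an open set $G\supset A$.

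The weakly compact sets $F$ and $\varphi(I^n\setminus G)$ are disjoint. Let $\eta>0$ be any number smaller than their $d$-distance, with no restriction if $G=I^n$. Since $\varphi(t_i)\in L_\varepsilon$, Proposition 2.2 allows us to choose $v_1,\dots,v_m$ successively so that
$$\varphi(t_i)+v_i\in\mathbf B,\qquad\|v_i\|\ge\varepsilon/3,\qquad\|Tv_i\|_2<\eta,$$
and $\|a\|\le2^{1/m}\|a+sv_i\|$ for all $a\in E+\operatorname{span}\{v_1,\dots,v_{i-1}\}$ and $s\in\mathbb R$. If $y=a+\sum_is_iv_i$ with $a\in E$, then $a$ and all the partial sums have norm at most $2\|y\|$. Hence
$$\|s_iv_i\|\le4\|y\|\qquad(1\le i\le m).\tag{3.3}$$

Define
$$\psi(t)=\varphi(t)+\frac12\sum_{i=1}^m\lambda_i(t)v_i .$$
For $t\in O_i$ we have $\|2\varphi(t)-\varphi(t_i)\|\le1$, and therefore
$$\varphi(t)+\tfrac12v_i=\tfrac12\big(2\varphi(t)-\varphi(t_i)\big)+\tfrac12\big(\varphi(t_i)+v_i\big)\in\mathbf B .$$
By convexity, $\psi$ takes its values in $\mathbf B$. Also $d(\psi(t),\varphi(t))<\eta$ for all $t$, so $\psi(t)\notin F$ when $t\notin G$.

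If $t\in G$, then $\lambda_i(t)\ge1/(n+1)$ for some $i$. Applying (3.3) to $y=\psi(t)-\varphi(t_1)$ gives
$$\|\psi(t)-\varphi(t_1)\|\ge\frac{\varepsilon}{24(n+1)} .$$
Since $\varphi(t_1)\in F$, (3.2) shows that $\psi(t)\notin F$. As $\eta$ can be arbitrarily small, the proof is complete. □

The next theorem does not require strict convexity.

**Theorem 3.2** *Let $\mathbf X$ be an infinite dimensional separable reflexive Banach space.*

*(i) The set $\mathbf P$ is weakly dense in $\mathbf B$ and, with the norm topology, is homeomorphic to $\ell_2$.*

*(ii) The set $\mathbf P$ meets every closed affine subspace of finite codimension that meets the open unit ball.*

**Proof:** (i) Weak density follows by applying Lemma 3.1 to constant maps.

Every continuous map $Q\to\mathbf B_w$ is a uniform limit of maps that depend on finitely many coordinates. By Lemma 3.1, it is therefore a uniform limit of maps into $\mathbf P$. Hence each $L_{1/k}$ is a Z-set in $\mathbf B_w$.

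By Proposition 2.4(i), applied to $T(\mathbf B)$, the space $\mathbf B_w$ is homeomorphic to $Q$. Since $\mathbf P\subset\mathbf U$, the homotopy $H_t(x)=(1-t)x$ maps $\mathbf B$ into $\mathbf B\setminus\mathbf P$ for $t>0$. By (3.1) and Proposition 2.4(ii), $(\mathbf P,d)$ is homeomorphic to $\ell_2$. The weak and norm topologies agree on $\mathbf P$ by its definition.

(ii) Write the affine subspace as $x_0+\ker\Lambda$, where $\|x_0\|<1$ and $\Lambda:\mathbf X\to\mathbb R^n$ is a continuous linear surjection. We may assume $n\ge1$. Let $J$ be a linear right inverse of $\Lambda$, and choose $\rho>0$ such that $\varphi(t)=x_0+\rho Jt\in\mathbf B$ for all $t\in I^n$.

Since $\Lambda$ is uniformly continuous on $\mathbf B_w$, Lemma 3.1 gives a continuous $\psi:I^n\to\mathbf P$ with $\|\Lambda(\varphi(t)-\psi(t))\|_\infty\le\rho$ for all $t$. Thus
$$t\mapsto\rho^{-1}\Lambda\big(\varphi(t)-\psi(t)\big)=t-\rho^{-1}\Lambda\big(\psi(t)-x_0\big)$$
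maps $I^n$ continuously into itself. By Brouwer's theorem it has a fixed point $t$, and then $\psi(t)\in x_0+\ker\Lambda$. □

**Corollary 3.3** *Suppose in addition that $\mathbf X$ is strictly convex. A closed cone $\mathbf K$ is unsupported if and only if $\mathbf P\subset\mathbf K$. In that case:*

*(i) $\mathbf K\cap\mathbf U$ contains a homeomorphic copy of $\ell_2$;*

*(ii) $\mathbf K+Y=\mathbf X$ for every closed subspace $Y$ of finite codimension;*

*(iii) for every $n$, some $n$-dimensional subspace contains at least $n$ lines of $\mathbf K$.*

**Proof:** If $\mathbf P\subset\mathbf K$, then $\mathbf K$ is unsupported because $\mathbf P$ is weakly dense in $\mathbf B$.

Conversely, let $h\in\mathbf P$ and choose $x^*\in\mathbf U^*$ with $\langle x^*,h\rangle=1$. By strict convexity, $h$ is the only maximizer of $x^*$ on $\mathbf B$. If $z_k\in\mathbf B$ and $\langle x^*,z_k\rangle\to1$, weak compactness therefore gives $z_k\rightharpoonup h$. Since $h\in\mathbf P$,
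$$z_k\in\mathbf B,\quad\langle x^*,z_k\rangle\to1\quad\Longrightarrow\quad\|z_k-h\|\to0.\tag{3.4}$$
If $\mathbf K$ is unsupported, such $z_k$ can be chosen in $\mathbf K\cap\mathbf U$, and so $h\in\mathbf K$.

Assertion (i) follows from Theorem 3.2(i), and (ii) follows from Theorem 3.2(ii) by scaling. Finally, $\mathbf P$ is symmetric and spans a dense subspace, which gives (iii). □

## 4. Unsupported cones and linear independence

We now show that the bound in Corollary 3.3(iii) is attained for all $n$ at once.

**Theorem 4.1** *Let $(\mathbf X,\|\cdot\|_0)$ be a separable reflexive Banach space containing an infinite unconditional basic sequence, and let $\varepsilon>0$. There is a strictly convex norm $\|\cdot\|$ with*
$$\|\cdot\|_0\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_0$$
*for which the set $\mathbf P$ of denting points of the unit ball is norm closed and linearly independent up to sign. The cone $\mathbf K=\operatorname{cone}\mathbf P$ is closed and unsupported, and every $n$-dimensional subspace contains at most $n$ of its lines.*

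The theorem applies, for example, to $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$.

The first step of the proof adapts Poulsen's construction of a simplex with dense extreme points [19]. New vertices are placed above a dense sequence of points of the convex hull built so far. Here they are pushed out to a fixed sphere along a weakly null sequence. The main work, in Steps 2 and 3, is to control all the further denting points that appear on taking the closure. The compact perturbation in Step 4 is a standard device (see [1, Section 4] and [7]).

**Proof:** By Proposition 2.3, choose an LUR norm $|\cdot|$ with $\|\cdot\|_0\le|\cdot|\le(1+\varepsilon/2)\|\cdot\|_0$. Denote its closed unit ball by $B_1$. Choose $r\in(0,1)$ close to $1$, and $S=\gamma T$ with $\gamma>0$ small, so that
$$r^{-2}|x|^2+\|Sx\|_2^2\le(1+\varepsilon)^2\|x\|_0^2\qquad(x\in\mathbf X).\tag{4.1}$$

Let $(e_k)$ be an unconditional basic sequence with $|e_k|=1$. Let $\kappa$ bound the norms of the projections of its closed span onto arbitrary sets of coordinates. Put $Z_k=\overline{\operatorname{span}}\{e_j:j\ge k\}$.

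Every bounded sequence with $w_k\in Z_k$ is weakly null, because its weak cluster points lie in $\bigcap_kZ_k=\{0\}$. This has two consequences. First, the norm of the restriction of any $x^*\in\mathbf X^*$ to $Z_k$ tends to $0$. Second, for each finite dimensional subspace $E$ and all large $k$,
$$|a|\le2|a+w|\qquad(a\in E,\ w\in Z_k).\tag{4.2}$$
Otherwise there would be $a_k\in E$ and $w_k\in Z_k$ with $|a_k|=1$ and $|a_k+w_k|<1/2$. A subsequence of $(a_k+w_k)$ would then converge weakly to a unit vector, which is impossible.

*Step 1. A convex body and its points of continuity.* We construct vectors $x_n$ with $|x_n|=1$, and set
$$M_0=rB_1,\qquad M_n=\operatorname{co}\big(M_0\cup\{\pm x_1,\dots,\pm x_n\}\big).$$
As soon as $M_l$ is defined, choose a norm dense sequence $(a_{l,i})_{i\ge1}$ in $M_l$ with $|a_{l,i}|<1$. Fix in advance a partition of the positive integers into infinite sets $\mathbb N_{l,i}$, for $l\ge0$ and $i\ge1$, with $\min\mathbb N_{l,i}>l$.

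At step $n\in\mathbb N_{l,i}$, put $y_n=a_{l,i}\in M_{n-1}$. Choose $k_n>k_{n-1}$, where $k_0=0$, so that (4.2) holds for
$$E=\operatorname{span}\{x_1,\dots,x_{n-1},y_n\},\qquad k=k_n .$$
Since $|y_n|<1$, there is $s_n\in(0,2]$ such that
$$x_n:=y_n+s_ne_{k_n}\quad\text{satisfies}\quad|x_n|=1.$$
By (4.2), $e_{k_n}\notin E$, and hence $x_n\notin E$. So the vectors $x_n$ are linearly independent. The choice of $k_{N+1}$ also gives
$$|w|\le3|a+w|\qquad\big(a\in\operatorname{span}\{x_1,\dots,x_N\},\ w\in Z_{k_{N+1}}\big).\tag{4.3}$$

Let $C=\operatorname{cl}\bigcup_nM_n$. It is the unit ball of a norm $q$ with $|\cdot|\le q\le r^{-1}|\cdot|$. Put
$$D=\{x\in C:|x|=1\}.$$
As $n\to\infty$ in $\mathbb N_{l,i}$, we have $x_n\rightharpoonup a_{l,i}$. Hence the norm closed set $D$ is weakly dense in $C$, so it contains every point of continuity of $C$. Conversely, every point of $D$ is a point of continuity of $B_1\supset C$, by Proposition 2.3. Applying (2.1) to $q$, we obtain
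$$\mathcal K(q)=\operatorname{cone}D=\{x:q(x)=|x|\}.\tag{4.4}$$

*Step 2. A decomposition of the points of $D$.* Let $u\in D$, choose $u^*$ with $|u^*|_*=\langle u^*,u\rangle=1$, and let $0<\delta<1-r$. Set
$$V=\{x\in B_1:\langle u^*,x\rangle>1-\delta\},\qquad R=B_1\setminus V .$$
The set $R$ is convex and weakly compact, and it contains $M_0$. For $N\ge1$, put
$$H_N=\operatorname{co}\{\pm x_1,\dots,\pm x_N\},\qquad W_N=\overline{\operatorname{span}}\{e_{k_n}:n>N,\ x_n\in V\cup(-V)\}.$$
We claim that
$$C\subset\operatorname{co}(H_N\cup R)+W_N.\tag{4.5}$$

Call the right side $G$. It is the sum of a weakly compact convex set and a closed subspace, so it is closed and convex. It contains $M_N$. Suppose that $n>N$ and $M_{n-1}\subset G$, and let $\theta=\pm1$. If $\theta x_n\notin V$, then $\theta x_n\in R\subset G$. If $\theta x_n\in V$, then $e_{k_n}\in W_N$, and
$$\theta x_n=\theta y_n+\theta s_ne_{k_n}\in M_{n-1}+W_N\subset G .$$
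Thus $M_n\subset G$, and (4.5) follows by induction.

Consequently, we can write
$$u=(1-\mu)h+\mu b+w,\qquad h\in H_N,\quad b\in R,\quad w\in W_N,\quad0\le\mu\le1.\tag{4.6}$$
Applying $u^*$ gives $1\le(1-\mu)+\mu(1-\delta)+\langle u^*,w\rangle$, that is,
$$\delta\mu\le\langle u^*,w\rangle.\tag{4.7}$$

*Step 3. The set $D$ is linearly independent up to sign.* Suppose that $\sum_{j=1}^mt_ju_j=0$, where $u_j\in D$, all $t_j\ne0$, and $u_i\ne\pm u_j$ for $i\ne j$. Choose functionals $u_j^*$ as in Step 2. By Proposition 2.3, the corresponding slices $V_j$ shrink to $u_j$ as $\delta\downarrow0$. Fix $\delta\in(0,1-r)$ so small that the sets $V_j\cup(-V_j)$ are pairwise disjoint.

Let $\eta_N$ be the largest of the norms of the restrictions of $u_1^*,\dots,u_m^*$ to $Z_{k_{N+1}}$. Since $\eta_N\to0$, we may fix $N$ with
$$3m\kappa\eta_N<\delta.\tag{4.8}$$
Decompose $u_j=(1-\mu_j)h_j+\mu_jb_j+w_j$ as in (4.6), and put
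$$a=\sum_jt_j(1-\mu_j)h_j,\qquad w=\sum_jt_jw_j .$$
By (4.7), $\mu_j\le\eta_N|w_j|/\delta$. By the choice of $\delta$, the vectors $w_j$ have disjoint supports with respect to $(e_k)$, so $|t_jw_j|\le\kappa|w|$. Finally, $a+w=-\sum_jt_j\mu_jb_j$ and $|b_j|\le1$. Using (4.3), we get
$$|w|\le3|a+w|\le3\sum_j|t_j|\mu_j\le\frac{3\eta_N}{\delta}\sum_j|t_jw_j|\le\frac{3m\kappa\eta_N}{\delta}\,|w| .$$
By (4.8), $w=0$. Hence every $w_j$ and every $\mu_j$ vanishes, and $u_j\in H_N$.

Each $u_j$ is an extreme point of $B_1$, so $u_j=\pm x_{n_j}$ for some $n_j\le N$. The indices $n_j$ are distinct. This contradicts the linear independence of $(x_n)$.

*Step 4. Strict convexity.* Define
$$\|x\|=\big(q(x)^2+\|Sx\|_2^2\big)^{1/2}.\tag{4.9}$$
By (4.1), this norm satisfies the required inequalities. It is strictly convex because $S$ is injective and
$$2\|x\|^2+2\|y\|^2-\|x+y\|^2\ge\|S(x-y)\|_2^2.\tag{4.10}$$

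If $z_k\rightharpoonup z$, then $Sz_k\to Sz$. Hence $\|z_k\|\to\|z\|$ if and only if $q(z_k)\to q(z)$. It follows that $\mathcal K(\|\cdot\|)=\mathcal K(q)$, and by (2.1) and (4.4),
$$\mathbf K=\operatorname{cone}\mathbf P=\operatorname{cone}D=\{x:q(x)=|x|\}.\tag{4.11}$$
Thus $\mathbf K$ and $\mathbf P=\mathbf K\cap\mathbf U$ are closed. By Step 3, $\mathbf P$ is linearly independent up to sign, so an $n$-dimensional subspace contains at most $n$ lines of $\mathbf K$. By Corollary 3.3, $\mathbf K$ is unsupported. □

By (4.10), the norm is even weakly uniformly rotund: if $z_k,z_k'\in\mathbf U$ and $\|z_k+z_k'\|\to2$, then $z_k-z_k'\rightharpoonup0$.

Unconditionality was used only for the estimate $|t_jw_j|\le\kappa|w|$. We do not know whether Theorem 4.1 holds in reflexive spaces without unconditional basic sequences, such as the space of Gowers and Maurey [10].

## 5. Weak subdifferentials and optimality conditions

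For $f:\Omega\to\mathbb R$ and $\bar x\in\Omega$, the weak subdifferential $\partial^w_\Omega f(\bar x)$ consists of the pairs $(x^*,\alpha)\in\mathbf X^*\times\mathbb R$ such that
$$f(x)-f(\bar x)\ge\langle x^*,x-\bar x\rangle+\alpha\|x-\bar x\|\qquad(x\in\Omega).$$
We use Assumption 1 of [11] with its constant equal to $1$ and with semicontinuity taken in the norm topology.

**Assumption 1.** *The cone $\operatorname{cone}(\Omega-\bar x)$ is closed, the directional derivative $f'(\bar x;\cdot)$ exists and is lower semicontinuous on it, and $f(x)-f(\bar x)\ge f'(\bar x;x-\bar x)$ for all $x\in\Omega$.*

Theorems 4.4 and 5.2 below are not needed for what follows from Theorem 4.1 about optimality, so we treat that first. The optimality conditions of [11] concern a minimizer $\bar x$ at which Assumption 1 holds and $f'(\bar x;\cdot)$ has a positive infimum on the unit vectors of this cone. Assuming that $\sigma_\Omega(x^*;\bar x)<1$ for some $x^*\in\mathbf U^*$, they provide $(z^*,\alpha)\in\partial^w_\Omega f(\bar x)$ with
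$$\langle z^*,x-\bar x\rangle+\alpha\|x-\bar x\|\ge0\quad(x\in\Omega),\qquad\alpha<\|z^*\|_*.\tag{5.1}$$
The following example shows that the assumption on $\sigma_\Omega$ is needed even for a feasible set made of independent lines.

**Example 5.1** *Take the norm and the cone of Theorem 4.1, and let $\Omega=\mathbf K$, $\bar x=0$ and $f=\|\cdot\|$. Then $\bar x$ is a minimizer, Assumption 1 holds, and $f'(0;h)=1$ on $\mathbf K\cap\mathbf U$. The complement of $\Omega$ is open and dense.*

*However, no pair satisfies (5.1). Since $\mathbf K$ is unsupported, the first inequality in (5.1) implies*
$$\alpha\ge\sup_{x\in\mathbf K\cap\mathbf U}\langle-z^*,x\rangle=\|z^*\|_* .$$

Theorem 3.2 of [11] concerns a reflexive strictly convex space. It assumes Assumption 1, together with a lower bound for $f'(\bar x;\cdot)$ on the unit vectors of $\operatorname{cone}(\Omega-\bar x)$. It asserts that
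$$\sup\{\langle x^*,h\rangle+\alpha\|h\|:(x^*,\alpha)\in\partial^w_\Omega f(\bar x)\}=f'(\bar x;h)\tag{5.2}$$
for every $h$ in that cone. The next theorem shows how badly this can fail.

**Theorem 5.2** *Let $\mathbf X$, $\|\cdot\|$, $|\cdot|$, $q$ and $\mathbf K$ be as in Theorem 4.1 and its proof. Let $\Omega=\mathbf X$, $\bar x=0$ and $f(x)=-|x|$. Then $f$ is concave and Lipschitz, Assumption 1 holds, and $f'(0;\cdot)$ is bounded on $\mathbf U$. For every $h\in\mathbf X$,*
$$\sup\{\langle x^*,h\rangle+\alpha\|h\|:(x^*,\alpha)\in\partial^w_{\mathbf X}f(0)\}=-q(h).\tag{5.3}$$
*Hence (5.2) holds exactly for $h\in\mathbf K$, and so on at most $n$ lines in each $n$-dimensional subspace.*

**Proof:** The first assertions follow from $f'(0;h)=-|h|$.

Let $(x^*,\alpha)\in\partial^w_{\mathbf X}f(0)$. For $z\in\mathbf P$, (4.9) and (4.11) give
$$\langle x^*,z\rangle+\alpha\le-|z|=-\big(1-\|Sz\|_2^2\big)^{1/2}.$$
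The first and last expressions are weakly continuous on $\mathbf B$, and $\mathbf P$ is weakly dense in $\mathbf B$. The inequality between them therefore holds on $\mathbf U$, where it reads $\langle x^*,z\rangle+\alpha\le-q(z)$. By homogeneity, the supremum in (5.3) is at most $-q(h)$.

Conversely, let $h\neq0$. The Cauchy–Schwarz inequality in $\mathbb R\oplus\ell_2$ gives
$$q(x)q(h)+(Sx,Sh)_{\ell_2}\le\|x\|\,\|h\| .$$
Hence, for all $x$,
$$f(x)\ge-q(x)\ge\frac{(Sx,Sh)_{\ell_2}}{q(h)}-\frac{\|h\|}{q(h)}\,\|x\| .$$
The right side defines a weak subgradient of $f$ at $0$, and its value at $x=h$ is $-q(h)$. This proves (5.3), the case $h=0$ being immediate. The last assertion follows from (4.11). □

For $\mathbf X=\ell_2$ with its usual norm, we may take $|\cdot|=\|\cdot\|_2$. Thus (5.2) fails in this way for $f=-\|\cdot\|_2$ and for strictly convex norms arbitrarily close to the Hilbert norm.

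The proof in [11] applies lower semicontinuity along a sequence that converges to $h$ only weakly. Theorem 5.2 does not contradict a version that assumes weak lower semicontinuity, nor the assertion that $\partial^w_\Omega f(\bar x)$ is nonempty.

The argument of [11] also remains valid when $h\in\mathbf P$. To see this, let $\mathbf X$ be strictly convex and $\Omega=\mathbf X$. Suppose that Assumption 1 holds and that $p=f'(\bar x;\cdot)$ is bounded below on $\mathbf U$. Take $x^*$ as in (3.4), and let $\eta>0$. By (3.4) and lower semicontinuity, $p(z)>p(h)-\eta$ whenever $z\in\mathbf U$ and $\langle x^*,z\rangle$ is close enough to $1$. For large $\lambda$, it follows that
$$p(z)\ge p(h)-\eta+\lambda(\langle x^*,z\rangle-1)\qquad(z\in\mathbf U).$$
Thus $(\lambda x^*,\,p(h)-\eta-\lambda)$ is a weak subgradient with value $p(h)-\eta$ at $h$. Every weak subgradient has value at most $p(h)$ at $h$, so (5.2) holds on $\operatorname{cone}\mathbf P$.

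Since $\mathbf P$ is symmetric and spans a dense subspace, (5.2) always holds on at least $n$ lines of some $n$-dimensional subspace. The bound of $n$ lines in Theorem 5.2 is therefore optimal.
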